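# A Short Complexity Proof for a Wide Neighborhood Predictor-corrector Interior-point Algorithm for Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the iteration bound for the predictor-corrector algorithm of Abedi and Kheirfam for linear optimization. We keep their fixed predictor step size and their whole parameter range $0<\tau\le 1/16$, $0<\beta\le 1/18$. From any starting point in the Darvay-Takács neighborhood $\mathcal W(\tau,\beta/2)$, the algorithm reduces the duality gap to $\epsilon$ within $\lceil\sqrt{2n/(\beta\tau)}\,\log((x^0)^Ts^0/\epsilon)\rceil$ iterations. The proof writes both the predictor and the corrector as full Newton steps toward explicit targets. One elementary estimate then gives strict feasibility and proximity for both steps.

**Keywords:** Linear optimization, Interior-point methods, Predictor-corrector methods, Wide neighborhood, Target-following.

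## 1. Introduction

Path-following interior-point methods for linear optimization (LO) keep their iterates near the central path. In a small neighborhood, the predictor-corrector method of Mizuno et al. [10] needs $O(\sqrt n)$ iterations to halve the duality gap, where $n$ is the number of variables. Wide neighborhoods permit longer steps, but their classical analysis gives only $O(n)$.

In 2005, Ai and Zhang [2] reached the order $\sqrt n$ in a wide neighborhood by assigning separate step sizes to the positive and negative parts of the Newton right-hand side. Liu et al. [8] added a second-order corrector to this scheme. Darvay and Takács [6] combined the Ai-Zhang splitting with the square-root direction of Darvay [4] and introduced the neighborhood $\mathcal W(\tau,\beta)$. Darvay et al. [5] then gave a second-order corrector method in a wide neighborhood.

Abedi and Kheirfam [1] proposed a predictor-corrector algorithm in $\mathcal W(\tau,\beta)$. Their main theorem states that it stops after $O(\sqrt n\log((x^0)^Ts^0/\epsilon))$ iterations, for fixed $\tau\le1/16$, $\beta\le1/18$ and prescribed step sizes. Their proof, the only one known to us, uses ten lemmas. It expands the new complementarity products, estimates them on two index sets, and treats positivity separately.

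We prove this theorem by looking at the point at which each step aims. In the variables $v=\sqrt{xs}$, membership in $\mathcal W(\tau,\beta)$ bounds the distance from $v$ to a shifted orthant. The predictor aims at a multiple of $v$. The corrector aims at a point of the orthant, up to a small perturbation. Each step misses its target by a quadratically small amount, so the triangle inequality keeps the iterates in the neighborhood.

The tools are known. Targets in $v$-space come from the target-following framework of Jansen et al. [7], and Sturm and Zhang [11] used targets in a wide central region. Our Lemma 1 is essentially the full-step estimate of Darvay's weighted-path-following method [3], and we include its proof. Our contribution is the reduction of both steps of [1] to that estimate.

The paper is arranged as follows. Sect. 2 describes the problem and the neighborhood, and Sect. 3 recalls the algorithm. Sect. 4 contains the proof. Sect. 5 compares it with the original one.

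Products, quotients, square roots and inequalities of vectors are componentwise. We write $e$ for the all-one vector, $\|\cdot\|$ for the Euclidean norm and $u_{\min}$ for the smallest component of $u$. Also, $u^+=\max\{u,0\}$ and $u^-=\min\{u,0\}$, so that $u=u^++u^-$. Note that $\|u^2\|\le\|u\|^2$.

## 2. Preliminaries

Let $A\in\mathbb R^{m\times n}$ have full row rank, and consider the problems

$$
(P)\quad \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.
$$

Let $\mathcal F^0$ be the set of feasible triples $z=(x,y,s)$ with $x,s>0$. Throughout, $0<\tau\le1/16$ and $0<\beta\le1/18$, and we put

$$
\rho=\sqrt{\frac\beta2}\le\frac16,\qquad \theta=\sqrt{\frac{\beta\tau}{2n}}\le\frac1{24}.
$$

For $z\in\mathcal F^0$, define

$$
\mu=\frac{x^Ts}{n},\qquad v=\sqrt{xs},\qquad t=\sqrt{\tau\mu},\qquad \delta(z)=\Big\|\Big(e-\frac vt\Big)^+\Big\|.
$$

The corresponding quantities at points $\bar z$ and $\hat z$ carry a bar and a hat. Since $\|v\|^2=x^Ts$, we have

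$$
\sqrt n\,t=\sqrt\tau\,\|v\|,\qquad \theta\|v\|=\rho t. \tag{1}
$$

The Darvay-Takács neighborhoods [6] used by the algorithm are

$$
\mathcal W(\tau,\beta)=\{z\in\mathcal F^0:\ \delta(z)\le\sqrt2\rho\},\qquad
\mathcal W(\tau,\tfrac\beta2)=\{z\in\mathcal F^0:\ \delta(z)\le\rho\}.
$$

We need two facts about them. First, $\sqrt2\rho<1/4$ gives

$$
v_{\min}\ge\tfrac34t\qquad\text{for } z\in\mathcal W(\tau,\beta). \tag{2}
$$

Second, for every $z\in\mathcal F^0$,

$$
\delta(z)\le\frac{\|u-v\|}{r}\qquad\text{whenever } r\ge t\text{ and } u\ge re, \tag{3}
$$

because $e-v/t\le e-v/r\le(u-v)/r$.

For $z\in\mathcal F^0$ and $h\in\mathbb R^n$, let $D_z(h)=(\Delta x,\Delta y,\Delta s)$ be the unique solution of

$$
A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=h. \tag{4}
$$

It is linear in $h$, and the first two equations give $\Delta x^T\Delta s=0$.

## 3. Primal-dual predictor-corrector algorithm

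We recall the algorithm of [1]. From $z\in\mathcal W(\tau,\beta/2)$, the predictor step computes

$$
\bar z=z+\alpha_a\Delta z^a,\qquad \Delta z^a=D_z(-2xs),\qquad \alpha_a=\frac\theta4. \tag{5}
$$

Put $p=\Delta x^a\Delta s^a$. This is a second-order term of Mehrotra's type [9], and $e^Tp=0$. The corrector directions are

$$
\Delta z^c_-=D_{\bar z}\Big(2\big(\sqrt{\tau\bar\mu\bar x\bar s}-\bar x\bar s\big)^--\alpha_ap\Big),\qquad
\Delta z^c_+=D_{\bar z}\Big(2\big(\sqrt{\tau\bar\mu\bar x\bar s}-\bar x\bar s\big)^+\Big).
$$

The second direction has step size $\alpha_2=1$, so the corrected point is

$$
z(\alpha_1)=\bar z+\alpha_1\Delta z^c_-+\Delta z^c_+. \tag{6}
$$

We call $\alpha_1$ *admissible* if $\alpha_1\in[\theta,1]$ and $z(\alpha_1)\in\mathcal W(\tau,\beta/2)$.

---

**Algorithm**

**Input:** an accuracy $\epsilon>0$, the parameters $\tau,\beta$, and a point $z=z^0\in\mathcal W(\tau,\beta/2)$.

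Repeat the following steps, stopping as soon as the current point has duality gap at most $\epsilon$.

**Predictor step.** Move to the point $\bar z$ given by (5).

**Corrector step.** Choose an admissible $\alpha_1$ and set $z:=z(\alpha_1)$.

---

Theorem 1 of [1] takes $\alpha_1=\theta$, while the algorithm displayed there takes the largest admissible value. We allow every admissible choice.

The starting point in [1] lies in the Ai-Zhang neighborhood $\mathcal N(\tau,\beta/2)$, which consists of the points of $\mathcal F^0$ with $\|(e-v^2/t^2)^+\|\le\beta/2$. Such a point is a valid input here, since $(e-v/t)^+\le(e-v^2/t^2)^+$ and $\beta/2\le\rho$.

## 4. Analysis of the algorithm

For $z\in\mathcal F^0$ and $w\in\mathbb R^n$, the *Newton step from $z$ toward the target $w$* is

$$
\hat z=z+\Delta z,\qquad \Delta z=D_z\big(2v(w-v)\big).
$$

Summing the last equation of (4) and using $\Delta x^T\Delta s=0$, we obtain

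$$
\hat x^T\hat s=\|v\|^2+2v^T(w-v). \tag{7}
$$

**Lemma 1.** (cf. Darvay [3]) If $\|w-v\|<w_{\min}$, then $\hat z\in\mathcal F^0$ and

$$
\|w-\hat v\|\le\frac{\|w-v\|^2}{w_{\min}},\qquad \|\Delta x\Delta s\|\le2\|w-v\|^2.
$$

**Proof.** The vectors $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ are orthogonal, and their sum is $2(w-v)$. Hence $q=(d_x-d_s)/2$ satisfies $\|q\|=\|w-v\|<w_{\min}$. Therefore

$$
\hat x=\frac xv(w+q)>0,\qquad \hat s=\frac sv(w-q)>0,
$$

and $\hat z\in\mathcal F^0$. Multiplying gives $\hat v^2=w^2-q^2$, so

$$
0\le w-\hat v=\frac{q^2}{w+\hat v}\le\frac{q^2}{w_{\min}}.
$$

Also, $\Delta x\Delta s=d_xd_s=(w-v)^2-q^2$. Taking norms proves both bounds. □

### 4.1. Analysis of the predictor step

**Lemma 2.** If $z\in\mathcal W(\tau,\beta/2)$, then

$$
\bar\mu=(1-2\alpha_a)\mu,\qquad \bar z\in\mathcal W(\tau,\beta),\qquad \theta\alpha_a\|p\|\le\rho^2\bar t^{\,2}.
$$

**Proof.** Step (5) is the Newton step toward $w=(1-\alpha_a)v$, so (7) gives the first claim. Put $r=(1-\alpha_a)t$. By (1) and (2),

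$$
\|w-v\|=\tfrac14\rho t\le\tfrac12\rho r<\tfrac34r\le w_{\min}.
$$

Lemma 1 gives $\bar z\in\mathcal F^0$ and $\|w-\bar v\|\le\rho^2r/3$.

The vector $u=w+(re-w)^+$ satisfies $u\ge re$ and $\|u-w\|=r\delta(z)\le\rho r$. Since $\bar t=\sqrt{1-2\alpha_a}\,t\le r$, inequality (3) yields

$$
\delta(\bar z)\le\frac{\|u-w\|+\|w-\bar v\|}{r}\le\rho+\frac{\rho^2}3\le\sqrt2\rho.
$$

Finally, $\theta=4\alpha_a$ and the second bound of Lemma 1 give

$$
\theta\alpha_a\|p\|=4\|(\alpha_a\Delta x^a)(\alpha_a\Delta s^a)\|\le8\|w-v\|^2=\tfrac12\rho^2t^2\le\rho^2\bar t^{\,2}.\qquad\square
$$

### 4.2. Analysis of the corrector step

Let $z\in\mathcal W(\tau,\beta/2)$ and put $g=\bar te-\bar v$. Lemma 2 gives $\|g^+\|\le\sqrt2\rho\bar t$. Since $\sqrt{\tau\bar\mu\bar x\bar s}-\bar x\bar s=\bar vg$, linearity turns (6) into

$$
z(\alpha_1)=\bar z+D_{\bar z}\big(2\bar v(g^++\alpha_1g^-)-\alpha_1\alpha_ap\big).
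$$

Thus the whole corrector is one Newton step from $\bar z$, toward the target

$$
w=u-\frac{\alpha_1\alpha_ap}{2\bar v},\qquad\text{where}\quad u=\bar v+g^++\alpha_1g^-. \tag{8}
$$

For $\alpha_1\le1$, we have $u=\bar te-(1-\alpha_1)g^-\ge\bar te$.

**Lemma 3.** Let $z\in\mathcal W(\tau,\beta/2)$. Then

1) $x(\alpha_1)^Ts(\alpha_1)\le(1-\frac34\alpha_1)\,\bar x^T\bar s$ for every $\alpha_1\in[\theta,1]$;

2) the step size $\alpha_1=\theta$ is admissible.

**Proof.** 1) By (7), (8) and $e^Tp=0$,

$$
x(\alpha_1)^Ts(\alpha_1)=\|\bar v\|^2+2\bar v^Tg^++2\alpha_1\bar v^Tg^-.
$$

We have $\bar v_i<\bar t$ wherever $g_i>0$, and $g^-\le g$. The Cauchy-Schwarz inequality and (1) therefore give

$$
\begin{aligned}
\bar v^Tg^+&\le\sqrt n\,\bar t\,\|g^+\|\le\sqrt{2\tau}\,\theta\|\bar v\|^2\le\tfrac38\alpha_1\|\bar v\|^2,\\
\bar v^Tg^-&\le\bar t\,e^T\bar v-\|\bar v\|^2\le(\sqrt\tau-1)\|\bar v\|^2\le-\tfrac34\|\bar v\|^2.
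\end{aligned}
$$

Substituting these bounds proves the claim.

2) Let $\alpha_1=\theta$ and $\hat z=z(\theta)$. By Lemma 2 and (2),

$$
\|u-w\|\le\frac{\theta\alpha_a\|p\|}{2\bar v_{\min}}\le\tfrac23\rho^2\bar t\le\tfrac19\rho\bar t.
$$

The vectors $g^+$ and $g^-$ are orthogonal, and $0\le-g^-\le\bar v$. Hence, by (1),

$$
\|u-\bar v\|^2\le\|g^+\|^2+\theta^2\|\bar v\|^2\le3\rho^2\bar t^{\,2}.
$$

These two bounds and $u\ge\bar te$ imply

$$
\|w-\bar v\|\le2\rho\bar t\le\tfrac13\bar t,\qquad w_{\min}\ge\bar t-\tfrac19\rho\bar t\ge\tfrac34\bar t.
$$

Lemma 1 now gives $\hat z\in\mathcal F^0$ and

$$
\|w-\hat v\|\le\frac{(2\rho\bar t)(\bar t/3)}{3\bar t/4}=\tfrac89\rho\bar t.
$$

By part 1), $\hat t\le\bar t$. So (3) applies with $r=\bar t$, and

$$
\delta(\hat z)\le\frac{\|u-w\|+\|w-\hat v\|}{\bar t}\le\frac\rho9+\frac{8\rho}9=\rho.\qquad\square
$$

**Theorem 1.** Let $0<\tau\le1/16$, $0<\beta\le1/18$, $\alpha_a=\frac14\sqrt{\beta\tau/(2n)}$ and $\alpha_2=1$. Let $z^0\in\mathcal W(\tau,\beta/2)$ and $0<\epsilon<(x^0)^Ts^0$. Then $\alpha_1=\sqrt{\beta\tau/(2n)}$ is admissible at every iteration. With this or any other admissible choice, the algorithm reaches a strictly feasible point with $x^Ts\le\epsilon$ after at most

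$$
\left\lceil\sqrt{\frac{2n}{\beta\tau}}\,\log\frac{(x^0)^Ts^0}{\epsilon}\right\rceil
$$

iterations. For fixed $\tau$ and $\beta$, this is the bound $O\big(\sqrt n\log\frac{(x^0)^Ts^0}{\epsilon}\big)$ of [1].

**Proof.** By induction, Lemmas 2 and 3 show that every predicted point lies in $\mathcal W(\tau,\beta)$, that $\theta$ is always admissible, and that every corrected point lies in $\mathcal W(\tau,\beta/2)$. By the same lemmas, each complete iteration multiplies the duality gap by at most

$$
\big(1-\tfrac12\theta\big)\big(1-\tfrac34\theta\big)\le\exp(-\theta).
$$

After $k$ iterations the gap is at most $\exp(-k\theta)(x^0)^Ts^0$, which gives the bound. □

**Remark 1.** A largest admissible step exists unless the corrector can solve the problem exactly. Indeed, let $\alpha^*$ be the supremum of the admissible steps. By continuity, $z(\alpha^*)$ is feasible and satisfies $\|(te-v)^+\|\le\rho t$. If its gap is positive, then $v\ge(1-\rho)te>0$, so $\alpha^*$ is admissible. Otherwise $z(\alpha^*)$ is optimal. Hence the iteration bound also holds for the rule $\alpha_1=\alpha^*$.

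## 5. Conclusions

We have proved the complexity theorem of Abedi and Kheirfam, with their directions, step sizes and parameter range, by applying one Newton-step estimate twice. The proof relies on no quoted lemma, and the following parts of the analysis in [1] are no longer needed:

- the one-norm estimates of second-order terms (Lemmas 1 and 6 there);
- the separate positivity argument (Lemmas 3 and 8);
- the componentwise estimates of the complementarity products (Lemmas 5 and 9);
- the lower bound on the corrected duality gap (the first part of Lemma 7).

The proof also supplies a step missing from the original induction. The predictor lemma of [1] (Lemma 4 there) assumes a point of $\mathcal N(\tau,\beta/2)$, whereas the corrector is shown to return only to the larger set $\mathcal W(\tau,\beta/2)$. Our Lemma 2 holds on all of the larger set.

The numerical experiments in [1] enlarge the predictor step by bisection. Like Theorem 1 of [1], our result concerns the fixed predictor step and makes no claim about that variant.
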